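# Pruning is Optimal for Learning Deep Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known optimality guarantees for pruning concern targets with a bounded number of relevant directions, where pruning amounts to discarding inputs. We prove such a guarantee for deep networks in which every layer is unknown and every neuron has its own mask.

The teacher has any constant number of hidden layers of width $d$, a smooth activation, random sign weights with average fan-in $s=d^{\alpha}$, $\alpha<1/2$, and polylogarithmically many noisy outputs. We show that pruning gradients by magnitude, one layer at a time, recovers every hidden weight exactly from $\tilde O(ds^2)$ Gaussian samples in polynomial time. The exponent does not depend on the depth. We prove a matching lower bound at every depth: with polynomially fewer samples, predictors of degree $d^{c}$ in the labels have constant error, even when given all hidden layers but the last. Finally, basis-independent learners, including gradient descent from a dense Gaussian initialization, need $d^{2-o(1)}$ samples regardless of their running time.

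## 1 Introduction

In practice, pruning removes individual connections throughout a deep network [HPTD15, FC19]. The resulting network still reads all of its inputs and still has many neurons. It is sparse because each neuron listens to few others.

Vural and Erdogdu [VE24] showed that pruning can be an optimal way to learn. They consider targets $\sigma^*(V^\top x)$ with a bounded number of directions, concentrated on about $s$ of the $d$ coordinates. Their algorithm finds these coordinates by comparing the magnitudes of gradients evaluated near the standard basis. For $s\le\sqrt d$, its sample complexity matches a correlational statistical query lower bound. In that model, all neurons share one mask and there is one layer of features to learn. This leaves open the case that motivates pruning:

> *Can pruning learn all layers of a deep sparse network with the optimal number of samples?*

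We show that it can for random networks of width $d$ and fan-in $s=d^\alpha$, for every $\alpha<1/2$ and every constant depth. These targets have no irrelevant inputs and no low-dimensional index space.

- In Theorem 5.1, we prove that layerwise pruning recovers all hidden weight matrices exactly from $\tilde O(ds^2)$ samples. This is $\tilde O(s)$ samples per nonzero weight at every depth.
- In Theorem 3.1, we prove that $ds^2$ is the right rate in the low-degree polynomial model. The bound holds for the same random teachers and is not restricted to correlational methods.
- In Theorem 3.2, we prove that basis-independent methods need $d^{2-o(1)}$ samples. The separation from pruning is therefore polynomial and needs no computational assumption.

### 1.1 Related Work

**Sparse and diverse features.** Chen et al. [CWL+25] extended the single-index result of [VE24] to the generative exponent, with a statistical query lower bound. Oko et al. [OSSW24] learn sums of fewer than $\sqrt d$ dense ridge functions. Both works concern one hidden layer. Our use of even probe neurons at basis vectors comes from [VE24], and is also related to covariance thresholding for sparse PCA [DM16].

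**Learning deep networks.** The closest algorithm is that of Arora et al. [ABGM14], who learn random sparse deep *generative* models from unlabeled data. Detecting common parents through pairwise statistics and peeling off layers is their idea. In our supervised problem the inputs are independent of the weights, so all information must pass through the upper layers into a few noisy labels. For supervised networks, Sedghi and Anandkumar [SA14] recover a sparse first layer from score moments. Daniely et al. [DSV23] give an approximation scheme for random networks whose exponent grows with the accuracy. To our knowledge, matching computational sample bounds for learning all layers of a deep sparse network are new.

**Lower bounds.** We use the low-degree estimation framework of Schramm and Wein [SW22]. The teacher's other neurons act as structured noise, as the other components do in Wein's lower bound for tensor decomposition [Wei23]. Deriving sample lower bounds from rotational equivariance goes back to Ng [Ng04]; see also [LZA21].

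## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for moment norms. The variable $Z$ is standard Gaussian, and $He_j$ is the $j$th Hermite polynomial. Constants may depend on the fixed parameters $(\alpha,L,\sigma,\Delta)$, and $\tilde O$ hides powers of $\log d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $d^{-\omega(1)}$.

**Statistical model.** Fix $L\ge1$, $\alpha\in(0,1/2)$ and $\Delta>0$. Put $s=d^\alpha$, $p=s/d$ and $K=\lceil\log^2d\rceil$. The matrices $W_1,\dots,W_L\in\mathbb R^{d\times d}$ have independent entries, equal to $\pm s^{-1/2}$ with probability $p/2$ each and to $0$ otherwise. The readout $A\in\mathbb R^{K\times d}$ has independent $\mathcal N(0,1/K)$ entries. The teacher is
$$
h^0=x,\qquad z^l=W_lh^{l-1},\qquad h^l=\sigma(z^l),\qquad f(x)=d^{-1/2}Ah^L .
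$$
We observe $n$ independent samples $x_t\sim\mathcal N(0,I_d)$ and $y_t=f(x_t)+\epsilon_t$, with $\epsilon_t\sim\mathcal N(0,\Delta I_K)$. The learner knows $\sigma$, $s$ and $L$. Its risk is $\mathcal R(\hat f)=\mathbb E_x\|\hat f(x)-f(x)\|^2$.

**Assumption 2.1.** The activation is $C^4$, and its derivatives of orders one to four are bounded. It is normalized so that $\mathbb E\sigma(Z)=0$ and $\mathbb E\sigma(Z)^2=1$. Its Hermite coefficients $\gamma_j=\mathbb E[\sigma(Z)He_j(Z)]$ satisfy $\gamma_1\gamma_2\ne0$.

The assumption is in force throughout. It covers softplus, GELU and SiLU after centering and scaling. Note that $\gamma_1=\mathbb E\sigma'(Z)$ and $\gamma_2=\mathbb E\sigma''(Z)$.

We regard the coordinates of $x$ as the neurons of layer $0$. If $(W_l)_{ki}\neq0$, we call $i$ an *input* of $k$, and $k$ a *parent* of $i$. Two distinct neurons of one layer form an *admissible pair* if they have no common input.

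## 3 Limitations of Low-Degree and Basis Independent Methods

A predictor has *degree* $D$ if each coordinate of $\hat f(x)$ is a polynomial of degree at most $D$ in the labels. Its coefficients may be arbitrary measurable functions of $x,x_1,\dots,x_n$ and of the true matrices $W_1,\dots,W_{L-1}$.

**Theorem 3.1.** *For every $\varepsilon>0$ there is $c>0$ such that, if $n\le d^{1-\varepsilon}s^2$, every predictor of degree at most $d^c$ satisfies*
$$
\mathbb E\,\mathcal R(\hat f)\ \ge\ 1-\gamma_1^2-o_d(1).
$$

The constant $1-\gamma_1^2$ is positive. It is the limiting risk of replacing the last activation by its linear part. Thus, below $ds^2$ samples, these predictors learn nothing nonlinear about the last layer. As with statistical query bounds, the theorem is unconditional within its class and is evidence of hardness for general efficient algorithms.

A learner is *basis independent* if, for every orthogonal $O$, training on $(Ox_t,y_t)$ and composing the result with $O$ gives the same distribution of predictors as training on $(x_t,y_t)$. Gradient descent and SGD have this property when the first layer is dense and has i.i.d. centered Gaussian initialization.

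**Theorem 3.2.** *There is $c>0$ such that, for every $\varepsilon>0$ and $n\le d^{2-\varepsilon}$, every basis-independent learner has $\mathcal R(\hat f)\ge c$ with probability $1-o_d(1)$.*

## 4 Training Procedure: Pruning One Layer at a Time

**Intuition.** Suppose the features $h$ of some layer are known. Let $\hat{\mathbb E}$ denote the sample average, and define
$$
G_{ij}=\hat{\mathbb E}\big[(y-\hat{\mathbb E}y)(h_i-\hat{\mathbb E}h_i)(h_j-\hat{\mathbb E}h_j)\big]\in\mathbb R^K. \tag{4.1}
$$
Up to sign, this is the $j$th coordinate of the square-loss gradient of a quadratic probe neuron with weight $e_i$, on centered data and at a symmetric initialization with zero output. When $L=1$ and $i\ne j$, Stein's lemma gives the population value
$$
d^{-1/2}\sum_k W_{ki}W_{kj}\,\mathbb E_x[\sigma''(z_k)]\,Ae_k .
$$
It vanishes unless $i$ and $j$ have a common parent. With one common parent its norm is of order $1/(s\sqrt d)$, which exceeds the sampling error once $n\gg ds^2$. Its direction identifies the parent.

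**Algorithm 1** (`PruneLayer`). *Inputs:* the labels, and the recovered layers below $l$ with features $h=h^{l-1}$.

1. For every admissible pair, compute $\tilde G_{ij}=s\sqrt d\,G_{ij}/\lambda_l$, where $\lambda_l=|\gamma_2||\gamma_1|^{L-l}$.
2. Prune all pairs except those with $\frac12\le\|\tilde G_{ij}\|^2\le\frac32$.
3. Link two surviving pairs if $|\langle\tilde G_{ij},\tilde G_{i'j'}\rangle|>\frac12$. Each connected component defines a neuron, whose mask is the union of its pairs.
4. In each component, fix $i_0$ in the mask and set $\hat w_{i_0}=s^{-1/2}$. For every other $i$ in the mask, choose $j$ such that $\{i,j\}$ and $\{i_0,j\}$ lie in the component, and set $\hat w_i=s^{-1/2}\operatorname{sign}\langle\tilde G_{ij},\tilde G_{i_0j}\rangle$.
5. Take any pair $\{i,j\}$ of the component. Replace $\hat w$ by $-\hat w$ if
$$\gamma_1\gamma_2\,\hat w_i\hat w_j\,\big\langle\tilde G_{ij},\widehat{\operatorname{Cov}}(y,\langle\hat w,h\rangle)\big\rangle<0 .$$
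6. **Return** the matrix $\hat W_l$ with these rows. If a step cannot be carried out, return zero.

**Algorithm 2** (Layerwise training).

1. For $l=1,\dots,L$, obtain $\hat W_l$ from `PruneLayer` and set $\hat h^l=\sigma(\hat W_l\hat h^{l-1})$, with $\hat h^0=x$.
2. **Return** the least-squares fit $\hat f=b+B\hat h^L$ subject to $\|B\|_F\le2$.

All steps use the same samples and run in polynomial time.

## 5 Main Results

**Theorem 5.1.** *Let $n\ge ds^2\log^{11}d$. With overwhelming probability, Algorithm 2 recovers $W_1,\dots,W_L$ exactly, up to the ordering of the neurons in each hidden layer, and*
$$
\mathcal R(\hat f)\le C\log d\,\sqrt{d/n}.
$$

Theorems 3.1 and 5.1 give the same exponent $1+2\alpha$ at every depth. It is smaller than the exponent $2$ of Theorem 3.2 throughout the range $\alpha<1/2$.

The proof shows that every layer of a deep teacher produces the gradient pattern of Section 4. Bars denote centering over $x$. For neurons $i,j$ of layer $l-1$ and a neuron $k$ of layer $l$, define the following vectors in $\mathbb R^d$:
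$$
M_{ij}=\mathbb E_x\big[\bar h^L\,\bar h^{l-1}_i\,\bar h^{l-1}_j\big],\qquad b_k=\mathbb E_x\frac{\partial h^L}{\partial h^l_k},\qquad N_k=\operatorname{Cov}_x(h^L,z^l_k).
$$
Put $\eta=s^{-3/2}+d^{-1/2}$, which is polynomially smaller than $1/s$. The notation $O_\prec$, defined in Appendix A, allows a factor $d^{\epsilon}$ for any $\epsilon>0$.

**Proposition 5.2.** *For each $l\in[L]$, with $W=W_l$:*

1. *$\langle b_k,b_{k'}\rangle=\gamma_1^{2(L-l)}\mathbf 1_{k=k'}+O_\prec(s^{-1/2})$.*
2. *$\langle N_k,b_k\rangle=\gamma_1^{2(L-l)+1}+O_\prec(s^{-1/2})$.*
3. *For every admissible pair, $\big\|M_{ij}-\gamma_2\sum_kW_{ki}W_{kj}b_k\big\|=O_\prec(\eta)$.*

## 6 Technicalities Around Depth

**First Technical Difficulty.** Once $s^L\gg d$, every top neuron depends on every input, so the network cannot be treated as a tree. Each neuron $\nu$ contributes to $M_{ij}$ a term whose size is its sensitivity to $i$ times its sensitivity to $j$. We show that sensitivities are at most about $s^{-1/2}$ for adjacent neurons, $s^{-1}$ at distance two, and $\eta$ otherwise. For an admissible pair, all contributions except those of common parents then have total norm about $\eta$.

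**Second Technical Difficulty.** Hidden features are dependent and non-Gaussian. In particular, a common *input* of $i$ and $j$ can contribute as much as a common parent. The layers already recovered tell us where this happens, so we skip those pairs. We integrate by parts only in the Gaussian variable $x$, and never whiten the features. Exact recovery prevents errors from accumulating across layers.

**Third Technical Difficulty.** The linear part of the last layer can be learned with far fewer than $ds^2$ samples, so label noise cannot hide it. The lower bound must use the fact that the other neurons mask each neuron's linear part. Lemma D.3 expresses this as a bound on the derivatives of low-degree polynomials.

## 7 Discussion

For random sparse networks, depth does not change the sample exponent, and pruning attains that exponent. Several questions remain.

- Our weights are ternary, which makes exact recovery possible. Continuous weights would require tracking estimation errors across layers. ReLU and growing depth are also outside our analysis.
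- We use polylogarithmically many outputs to make every neuron visible and distinguishable. We do not prove recovery from a scalar output.
- The algorithm prunes gradients layer by layer. We do not know whether end-to-end training with weight-magnitude pruning attains the same rate.

## References

[ABGM14] S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. ICML, 2014.

[AW15] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Relat. Fields*, 2015.

[BvH16] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[Cha09] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.

[CWL+25] S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. ICLR, 2025. arXiv:2606.15219.

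[DM16] Y. Deshpande, A. Montanari. Sparse PCA via covariance thresholding. *JMLR*, 2016.

[DSV23] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023.

[FC19] J. Frankle, M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. ICLR, 2019.

[GR97] L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.

[HPTD15] S. Han, J. Pool, J. Tran, W. Dally. Learning both weights and connections for efficient neural network. NeurIPS, 2015.

[LZA21] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.

[Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.

[Ng04] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.

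[OSSW24] K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. COLT, 2024.

[Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[SA14] H. Sedghi, A. Anandkumar. Provable methods for training neural networks with sparse connectivity. arXiv, 2014.

[SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[VE24] N. M. Vural, M. A. Erdogdu. Pruning is optimal for learning sparse features in high-dimensions. COLT, 2024.

[Wei23] A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. STOC, 2023.

## A Preliminaries for Proofs

We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X/Y\|_{L^q}\le d^\epsilon$ for all fixed $q,\epsilon>0$ and all large $d$, uniformly over indices. This implies $|X|\le d^\epsilon Y$ w.o.p. The relation is preserved by finite sums and products, and by maxima over polynomially many indices. It is also preserved by averaging over inputs when $Y$ depends only on the weights. A claim restricted to an event, such as admissibility, is multiplied by the indicator of that event.

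Unless stated otherwise, $x,x'$ are standard Gaussian points, independent of the weights but arbitrarily coupled with each other.

If a weight row $w$ is independent of a vector $u$, Bernstein's inequality gives
$$
\langle w,u\rangle\prec d^{-1/2}\|u\|+s^{-1/2}\|u\|_\infty. \tag{A.1}
$$
In particular, $\|z^l\|_\infty,\|h^l\|_\infty\prec1$. By binomial tail bounds, every neuron has $\prec s$ inputs and parents. Since $s^2\le d$, two neurons share $\prec1$ inputs and parents.

The bound of [BvH16, Corollary 3.12], applied to the symmetric dilation of $W_l$, gives $\mathbb P(\|W_l\|>3)\le2de^{-cs}$. Hence all Jacobians between layers have operator norm $\prec1$, and at most $C$ w.o.p.

For a smooth function $G$, put
$$
\tau_G(x)=\int_0^1\mathbb E_\xi\nabla G\big(tx+\sqrt{1-t^2}\,\xi\big)\,dt,\qquad \xi\sim\mathcal N(0,I_d).
$$
For $C^1$ functions with polynomially bounded gradients, the Gaussian covariance identity (see [Cha09]) reads
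$$
\operatorname{Cov}_x(F,G)=\mathbb E_x[\nabla F\,\tau_G]. \tag{A.2}
$$

## B Expansion of the Population Gradient

### B.1 Sensitivities

We index neurons of all layers by $\mu,\nu$, with $z_\nu=h_\nu=x_\nu$ in layer $0$. Put
$$
g_\nu=\nabla z_\nu,\qquad \Gamma_{\mu\nu}=\langle g_\mu(x),g_\nu(x')\rangle,\qquad P_{\mu\nu}=\frac{\partial h_\mu}{\partial h_\nu},\qquad \beta_\nu=\frac{\partial h^L}{\partial h_\nu}.
$$
Here $P_{\nu\nu}=1$, and $P_{\mu\nu}=0$ for all other $\mu$ not above $\nu$. By the Jacobian bounds, every row and column of $\Gamma$ and $P$ has norm $\prec1$.

Two neurons are *adjacent* if one is a parent of the other. They are *close* in either of two cases: they are two layers apart and joined by a path of length two, or they are distinct neurons of one layer with a common input. Let $\rho_{\mu\nu}$ be $1$ if $\mu=\nu$, $s^{-1/2}$ if they are adjacent, $s^{-1}$ if they are close, and $\eta$ otherwise.

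**Lemma B.1.** *We have $|\Gamma_{\mu\nu}|+|P_{\mu\nu}|\prec\rho_{\mu\nu}$. If $k$ is one layer above $i$, then*
$$
\langle g_k(x),\nabla h_i(x')\rangle=W_{ki}\langle\nabla h_i(x),\nabla h_i(x')\rangle+O_\prec(\eta). \tag{B.1}
$$

*Proof.* We first treat distinct neurons of one layer, by induction on the layer. In layer $0$, $\Gamma$ is the identity. In layer $l$, we have $\Gamma_{\mu\nu}=w_\mu^\top Bw_\nu$, where $B=\nabla h^{l-1}(x)\nabla h^{l-1}(x')^\top$ is independent of the two rows. This matrix has norm $\prec1$, and its off-diagonal part $B^\circ$ has entries $\prec1/s$.

The diagonal of $B$ contributes zero unless $\mu,\nu$ are close, and contributes $\prec1/s$ if they are. By (A.1), $\|B^\circ w_\nu\|_\infty\prec\eta$. Since $\|B^\circ w_\nu\|\prec1$, another use of (A.1) gives $w_\mu^\top B^\circ w_\nu\prec\eta$.

For different layers, we may assume by symmetry that $\mu$ is above $\nu$. If $\nu$ lies in layer $l$, the first part shows that
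$$
\nabla h^l(x)g_\nu(x')=u_\nu e_\nu+u^\circ,\qquad u_\nu\prec1,\quad\|u^\circ\|\prec1,\quad\|u^\circ\|_\infty\prec1/s .
$$
The numbers $\Gamma_{\mu\nu}$ arise by multiplying this vector alternately by an independent weight matrix and a bounded diagonal matrix. By (A.1), $u^\circ$ contributes $\prec\eta$ to each coordinate of every higher layer.

After one layer, $e_\nu$ becomes a column of the weight matrix, which proves (B.1). After two layers, it is supported on neurons close to $\nu$ and has entries $\prec1/s$ by (A.1). From then on its entries are $\prec\eta$. The same propagation of $e_\nu$ bounds $P_{\mu\nu}$. ∎

Let $\mathcal C_{ij}$ be the set of common parents of $i$ and $j$.

**Lemma B.2.** *Let $\{i,j\}$ be admissible. If $X_\nu\prec\rho_{\nu i}$, $Y_\nu\prec\rho_{\nu j}$ and $\|X\|,\|Y\|\prec1$, then $\sum_{\nu\notin\mathcal C_{ij}}X_\nu^2Y_\nu^2\prec\eta^2$.*

*Proof.* The terms with $\rho_{\nu i}=\eta$ or $\rho_{\nu j}=\eta$ sum to $O_\prec(\eta^2)$. By admissibility, these include $\nu=i,j$, and any neuron adjacent to both lies in $\mathcal C_{ij}$. By parity of the layers, no neuron is adjacent to one and close to the other.

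It remains to count the neurons close to both. There are $\prec s$ parents of members of $\mathcal C_{ij}$. Any other such neuron has two distinct connections, one into each of two given sets of size $\prec s$. These sets are either the parents of $i$ and of $j$, or their inputs. Given the sets, this has probability $\prec(sp)^2$, independently over the candidate neurons of a layer. The total count is thus $\prec s+s^4/d$, and these terms contribute $\prec s^{-4}(s+s^4/d)\le\eta^2$. ∎

The chain rule gives the following identities, with sums over hidden neurons:
$$
\nabla^2h^L[u,v]=\sum_\nu\sigma''(z_\nu)\langle g_\nu,u\rangle\langle g_\nu,v\rangle\beta_\nu,\qquad
\nabla^2h_i\,u=\sum_\nu P_{i\nu}\sigma''(z_\nu)\langle g_\nu,u\rangle g_\nu, \tag{B.2}
$$
$$
\nabla^2z_i\,u=\sum_{\nu\text{ below }i}\frac{\partial z_i}{\partial h_\nu}\sigma''(z_\nu)\langle g_\nu,u\rangle g_\nu,\qquad
\nabla\beta_k\,u=\sum_{\nu\text{ above }k}\frac{\partial z_\nu}{\partial h_k}\sigma''(z_\nu)\langle g_\nu,u\rangle\beta_\nu .
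$$
The maps $c\mapsto\sum c_\nu g_\nu$ and $c\mapsto\sum c_\nu\beta_\nu$ have norm $\prec1$. Moreover, $\Gamma_{\mu\nu}\prec s^{-1/2}$ whenever $\mu\ne\nu$. Therefore, for $\mu$ not above $k$,
$$
\|\nabla^2z_i(x)\,g_i(x')\|\prec s^{-1/2},\qquad\|\nabla\beta_k(x)\,g_\mu(x')\|\prec s^{-1/2},\qquad\|\nabla\beta_k\|\prec1. \tag{B.3}
$$

### B.2 Gaussian Approximation and Signal Propagation

**Lemma B.3.** *For every neuron $\nu$ and every fixed continuous $\varphi$ of polynomial growth,*
$$\mathbb E_x\varphi(z_\nu)=\mathbb E\varphi(Z)+O_\prec(s^{-1/2}).$$
*If $h,h'$ are the features of one layer at independent inputs, then*
$$
\|\mathbb E_xh\|_\infty\prec s^{-1/2},\qquad\|h\|^2/d=1+O_\prec(s^{-1/2}),\qquad\langle h,h'\rangle\prec d/s. \tag{B.4}
$$

*Proof.* We use induction on the layer and the second-order Poincaré argument of [Cha09]. Layer $0$ is Gaussian. Write $z_\nu=\langle w,h\rangle$, and let $\Sigma=\operatorname{Cov}_x(h)$.

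By induction and the normalization of $\sigma$, we have $\|\mathbb E_xh\|_\infty\prec s^{-1/2}$ and $\Sigma_{ii}=1+O_\prec(s^{-1/2})$. By (A.2) and Lemma B.1, the off-diagonal entries of $\Sigma$ are $\prec1/s$. Hence $\mathbb E_xz_\nu\prec s^{-1/2}$ by (A.1), and the diagonal part of $w^\top\Sigma w$ is $1+O_\prec(s^{-1/2})$. Given the mask of $w$, the off-diagonal part is a Rademacher chaos with $\prec s^2$ coefficients of size $\prec s^{-2}$, so it is $\prec1/s$.

Let $T=\langle g_\nu,\tau_{z_\nu}\rangle$. Its mean is $w^\top\Sigma w$, and $\|\nabla T\|\prec s^{-1/2}$ by (B.3). The Poincaré inequality gives $\mathbb E_x|T-1|\prec s^{-1/2}$. By (A.2),
$$
\mathbb E_x[z_\nu u(z_\nu)-u'(z_\nu)]=\mathbb E_xz_\nu\,\mathbb E_xu(z_\nu)+\mathbb E_x[(T-1)u'(z_\nu)].
$$
For bounded continuous $\varphi$, Stein's equation $u'-zu=\varphi-\mathbb E\varphi(Z)$ has a solution with $\|u\|_\infty+\|u'\|_\infty\le C\|\varphi\|_\infty$. This proves the first claim for bounded $\varphi$. Since $z_\nu\prec1$, truncation at $d^\epsilon$ proves it in general.

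Now let $m=\mathbb E_xh$. The first claim controls $m$ and $\mathbb E_x\|h\|^2$. Apply Gaussian concentration to $\|h\|$ and to the first two terms of
$$\langle h,h'\rangle=\langle h-m,h'\rangle+\langle m,h'-m\rangle+\|m\|^2 .$$
This gives (B.4), because $\sqrt d\le d/s$. ∎

**Lemma B.4.** *Let $x,x'$ be independent, and let $J=\partial h^L/\partial h^l$. Let $\xi$ be a function of $x$ and $W_1,\dots,W_l$ with $\|\xi\|\prec1$. Then*
$$
\langle J(x)\xi,J(x')e_k\rangle=\gamma_1^{2(L-l)}\xi_k+O_\prec(s^{-1/2}).
$$

*Proof.* Let $u,u'$ be the images of $\xi,e_k$ in layer $l+t$, and let $h,h'$ be the features there. We show by induction on $t$ that
$$
\langle u,u'\rangle=\gamma_1^{2t}\xi_k+O_\prec(s^{-1/2}),\qquad|\langle u',h\rangle|+|\langle u',h'\rangle|\prec\sqrt{d/s}. \tag{B.5}
$$
This is immediate for $t=0$. In the next layer, these inner products are sums over $d$ independent rows $w$ of
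$$
\langle w,u\rangle\langle w,u'\rangle\Phi(w)\qquad\text{and}\qquad\langle w,u'\rangle\Psi(w).
$$
Here $\Phi=\sigma'(\langle w,h\rangle)\sigma'(\langle w,h'\rangle)$, and $\Psi$ is $\sigma'(\langle w,h'\rangle)$ times $\sigma(\langle w,h\rangle)$ or $\sigma(\langle w,h'\rangle)$.

Terms of the first kind have size $\prec1/s$ and total variance $\prec1/s$. Terms of the second kind have size and total variance $\prec1$. By Rosenthal's inequality, the sums deviate from their conditional means by $O_\prec(s^{-1/2})$ and $O_\prec(1)$, respectively.

For the means we use the zero-bias identity [GR97]:
$$\mathbb E_w[w_iF(w)]=d^{-1}\mathbb E\,\partial_iF(w^{(i)}),$$
where $w^{(i)}$ has its $i$th entry replaced by a uniform point of $[-s^{-1/2},s^{-1/2}]$. Changing one entry within this interval changes $\Phi$, $\partial_i\partial_j\Phi$ and $\partial_i\Psi$ by $O_\prec(s^{-1/2})$. Thus, for $i\ne j$,
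$$
\begin{aligned}
d\,\mathbb E_w[w_i\Psi]&=\mathbb E_w\partial_i\Psi+O_\prec(s^{-1/2}),\\
d\,\mathbb E_w[w_i^2\Phi]&=\mathbb E_w\Phi+O_\prec(s^{-1/2}),\\
d^2\,\mathbb E_w[w_iw_j\Phi]&=\mathbb E_w\partial_i\partial_j\Phi+O_\prec(s^{-1/2}).
\end{aligned}
$$
Since $\|u\|_1,\|u'\|_1\prec\sqrt d$, the two means are
$$
\langle u,u'\rangle\mathbb E_w\Phi+d^{-1}\mathbb E_w\nabla^2\Phi[u,u']+O_\prec(s^{-1/2})
\quad\text{and}\quad
\mathbb E_w\langle\nabla\Psi,u'\rangle+O_\prec(\sqrt{d/s}).
$$
These derivatives involve $u,u'$ only through their inner products with $h,h'$. By (B.5), $\langle\nabla\Psi,u'\rangle\prec\sqrt{d/s}$ and $\nabla^2\Phi[u,u']\prec\sqrt d\sqrt{d/s}$. Finally, Lindeberg replacement and (B.4) give $\mathbb E_w\Phi=\gamma_1^2+O_\prec(s^{-1/2})$. This completes the induction. ∎

### B.3 Proof of Proposition 5.2

For item 1, apply Lemma B.4 with $\xi=e_{k'}$ and average over $x,x'$. For item 2, take $\xi=\nabla h^l\,\tau_{z_k}$. By (A.2) and Lemma B.3,
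$$\mathbb E_xJ\xi=N_k,\qquad\mathbb E_x\xi_k=\operatorname{Cov}_x(h_k,z_k)=\gamma_1+O_\prec(s^{-1/2}).$$

For item 3, write $\tau_i=\tau_{h_i}$. Two applications of (A.2) give
$$
M_{ij}=\mathbb E_x\nabla^2h^L[\tau_i,\tau_j]+\mathbb E_x[\nabla h^L(\nabla\tau_i)\tau_j]+\mathbb E_x[\bar h^L\langle\nabla h_j,\tau_i\rangle]. \tag{B.6}
$$
The third term has norm $\prec\eta$ by Cauchy–Schwarz. Indeed, $\rho_{ij}=\eta$, and $\|\operatorname{Cov}_x(h^L)\|\prec1$ by the Poincaré inequality.

In the second term, $\nabla\tau_i$ is a weighted average of Hessians of $h_i$. Use (B.2) and Lemma B.2 with $X_\nu=P_{i\nu}$, which vanishes on $\mathcal C_{ij}$. This term also has norm $\prec\eta$.

In the first term, (B.2) and Lemma B.2 allow us to discard all $\nu\notin\mathcal C_{ij}$. Put $T_i=\langle\nabla h_i,\tau_i\rangle$. By (B.1),
$$
M_{ij}=\sum_kW_{ki}W_{kj}\,\mathbb E_x\big[\beta_k\,\sigma''(z_k)\,T_iT_j\big]+O_\prec(\eta). \tag{B.7}
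$$

It remains to factor this expectation. Associate the factors $T_i,T_j,\sigma''(z_k)$ with the neurons $i,j,k$. The gradient of the factor associated with $\mu$ is an average of $O_\prec(1)$ multiples of vectors $g_\mu(x')$, plus an error of norm $\prec s^{-1/2}$. For $\sigma''(z_k)$ this is immediate. For $T_i$ it follows from (B.3) and
$$\nabla^2h_i=\sigma''(z_i)g_ig_i^\top+\sigma'(z_i)\nabla^2z_i ,$$
except in layer $0$, where $T_i=1$.

Let $G$ be one of the three factors, with neuron $\mu$. Let $F$ be $\beta_k$ times any subset of the other two. The description above also applies to $\tau_G$. By Lemma B.1 and (B.3),
$$\|\nabla F\|\prec1,\qquad\|\nabla F(x)g_\mu(x')\|\prec s^{-1/2}.$$
Hence (A.2) gives $\|\operatorname{Cov}_x(F,G)\|\prec s^{-1/2}$. Removing the factors one at a time and applying Lemma B.3, we find that the expectation in (B.7) equals
$$
b_k\,\mathbb E_x\sigma''(z_k)\operatorname{Var}_x(h_i)\operatorname{Var}_x(h_j)+O_\prec(s^{-1/2})=\gamma_2b_k+O_\prec(s^{-1/2}).
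$$
Since $\sum_k|W_{ki}W_{kj}|\prec1/s$, item 3 follows. ∎

## C Guarantee for `PruneLayer`

**Proof of Theorem 5.1.** We show that w.o.p. `PruneLayer` returns the rows of $W_l$ when given the true lower layers. The routine commutes with permutations of the neurons. Intersecting these $L$ events therefore proves exact recovery, even though samples are reused.

*Sampling error.* W.o.p., $\|W_l\|\le3$ for all $l$ and $\|A\|_F\le2\sqrt d$. Given such weights, the centered variables $h_i$, $z_k$ and the centered coordinates of $y$ are $C$-sub-Gaussian. By the Marcinkiewicz–Zygmund inequality, the sample mean of a product of at most three of them has $L^q$ error at most $Cq^2/\sqrt n$. Take $q=\log^2d$ and expand the empirical centering. Then w.o.p., for all indices,
$$
\|G_{ij}-d^{-1/2}AM_{ij}\|+\|\widehat{\operatorname{Cov}}(y,z_k)-d^{-1/2}AN_k\|\le\frac{C\log^5d}{\sqrt n}=o\Big(\frac1{s\sqrt d}\Big).
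$$

*The readout.* For fixed $u,v$ and $\epsilon\in(0,1)$,
$$\mathbb P\big(|\langle Au,Av\rangle-\langle u,v\rangle|>\epsilon\|u\|\|v\|\big)\le4e^{-c\epsilon^2K}.$$
The vectors $M_{ij}$ and $N_k$ are independent of $A$. With $\epsilon=(\log d)^{-1/4}$, the matrix $A$ therefore preserves all their inner products to this accuracy w.o.p. Also $\|N_k\|\le C$.

Call an admissible pair *good for $k$* if $k$ is its only common parent. By items 1 and 3 of Proposition 5.2,
$$\|\tilde G_{ij}\|^2=(1+o(1))|\mathcal C_{ij}|+o(1).$$
Step 2 therefore keeps exactly the good pairs. If $\{i,j\}$ is good for $k$ and $\{i',j'\}$ is good for $k'$, then
$$
\langle\tilde G_{ij},\tilde G_{i'j'}\rangle=\mathbf 1_{k=k'}\operatorname{sign}(W_{ki}W_{kj}W_{ki'}W_{kj'})+o(1). \tag{C.1}
$$
So step 3 groups the good pairs by their parent.

*Masks and signs.* Each mask $S_k$ has at least $s/2$ elements w.o.p. Fix $k$ and $i$, and consider the neurons that share with $i$ either an input or a parent other than $k$. This set has size $\prec s^2$ and is independent of row $k$. It thus meets $S_k$ in $\prec1+s^3/d$ points, which is $o(s)$ w.o.p.

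Hence every $i\in S_k$ forms a good pair with all but $o(s)$ members of $S_k$. The recovered mask is $S_k$, and the index $j$ required in step 4 exists. By (C.1), step 4 returns $\pm w_k$.

If $\hat w=w_k$, item 2 shows that the quantity in step 5 is a positive multiple of $\gamma_2^2\gamma_1^{2(L-l)+2}+o(1)$. It changes sign with $\hat w$. Step 5 therefore returns $w_k$.

*Risk.* The centered vector $(h^L,y)$ is $C$-sub-Gaussian. Its sample mean and sample covariance have Euclidean and operator norm errors at most $C\sqrt{d/n}$ w.o.p. Up to a term not depending on $B$, the centered empirical and population square losses thus differ by at most $C\sqrt{Kd/n}$, uniformly over $\|B\|_F\le2$. The true readout $A/\sqrt d$ is feasible, and estimating the intercept adds $O(d/n)$. ∎

## D Lower Bounds

### D.1 Correlations Between Neurons of the Last Layer

Write $h=h^{L-1}$. Fix a small $\epsilon>0$, and condition on lower layers with $\|W_l\|\le3$ and $\|\mathbb E_xh\|_\infty^2\le d^\epsilon/s$. This event holds w.o.p. By Gaussian concentration, for independent inputs,
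$$
\|h_i\|_{L^q}\le C\sqrt q,\qquad\|\langle\bar h,\bar h'\rangle\|_{L^q}\le C_q\sqrt d,\qquad\|\langle h,h'\rangle\|_{L^8}\le Cd^\epsilon/p. \tag{D.1}
$$

Let $w,w'$ be independent weight rows, and put $\phi_w(x)=\sigma(\langle w,h(x)\rangle)$. Let $\chi=(\chi_0,\dots,\chi_{2d})$ be an orthonormal basis of the additive functions $w\mapsto\sum_iu_i(w_i)$. For each $x$, let $r_w(x)$ be the residual of $\phi_w(x)$ after projection onto this space. Put $R(w,w')=\mathbb E_x[r_wr_{w'}]$.

**Lemma D.1.** *For $q\ge\log d$, we have $\|R\|_{L^q}\le Cq^4d^{2\epsilon}/s^2$.*

*Proof.* We iterate a first-order moment inequality, as in [AW15]. For a Hilbert-valued function $U(w)$, let
$$\partial_i^\pm U=U|_{w_i=\pm s^{-1/2}}-U|_{w_i=0}.$$
The Doob martingale of $U$ has increments
$$\delta_i=\sum_\pm\big(\mathbf 1_{w_i=\pm s^{-1/2}}-p/2\big)\,\mathbb E[\partial_i^\pm U\mid w_{<i}].$$
We use the Rosenthal–Burkholder inequality [Pin94, Theorem 4.1],
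$$
\Big\|\sum\delta_i\Big\|_{L^q}\le C\sqrt q\,\Big\|\sum\mathbb E[\|\delta_i\|^2\mid w_{<i}]\Big\|_{L^{q/2}}^{1/2}+Cq\,\big\|\max_i\|\delta_i\|\big\|_{L^q},
$$
and the dual Doob inequality, $\|\sum\mathbb E[Y_i\mid w_{<i}]\|_{L^t}\le t\|\sum Y_i\|_{L^t}$ for $Y_i\ge0$ and $t\ge1$. Since $d^{1/q}\le e$, they give
$$
\|U-\mathbb EU\|_{L^q}\le Cq\Big(\Big\|\Big(p\sum_{i,\pm}\|\partial_i^\pm U\|^2\Big)^{1/2}\Big\|_{L^q}+\max_{i,\pm}\|\partial_i^\pm U\|_{L^q}\Big). \tag{D.2}
$$

In each argument, $R$ is orthogonal to the additive functions. So $R$ and its first differences have mean zero in that argument, and we can apply (D.2) twice in $w$ and twice in $w'$. Suppress the signs, and note that $\partial_i\partial_i=0$. Second differences annihilate additive functions, so the resulting fourth differences are
$$
\Theta_{iji'j'}=\mathbb E_x\big[(\partial_i\partial_j\phi_w)(\partial_{i'}\partial_{j'}\phi_{w'})\big],\qquad i\ne j,\quad i'\ne j'.
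$$
It suffices to prove the following for all $w,w'$. If $\Theta^2$ is summed over any subset of the four indices, with a factor $p$ per summed index and the other indices fixed, the result is at most $Cd^{4\epsilon}/s^4$.

On a function $u$ of $z=\langle w,h\rangle$, Taylor's theorem gives
$$
\partial_i^\pm u=\pm s^{-1/2}h_iu'+s^{-1}E_iu,\qquad\|E_iu\|_\infty\le2h_i^2\|u''\|_\infty .
$$
The operator $E_i$ commutes with differentiation in $z$. Expand $\Theta$ into sixteen terms accordingly, and factor out $s^{-2}$.

In a given term, suppose $m$ of the summed indices use the linear part. With the other indices fixed, the term has the form $s^{-e/2}\mathbb E_x[\Phi\,h_{i_1}\cdots h_{i_m}]$. Here $e$ is the number of remainder operators, $\Phi$ does not depend on $i_1,\dots,i_m$, and $\|\Phi\|_{L^2}\le C$. By (D.1),
$$
p^m\sum_{i_1,\dots,i_m}\mathbb E_x[\Phi h_{i_1}\cdots h_{i_m}]^2=p^m\,\mathbb E\big[\Phi(x)\Phi(x')\langle h,h'\rangle^m\big]\le Cd^{4\epsilon}.
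$$
Each summed index that uses a remainder contributes at most a further factor $2pd/s=2$. ∎

Define
$$\xi_w=\big(\chi(w),r_w(x_1),\dots,r_w(x_n)\big),\qquad Q(w,w')=\langle\xi_w,\xi_{w'}\rangle .$$

**Lemma D.2.** *Let $n\le d^{1-\varepsilon}s^2$. There is $c_0=c_0(\alpha,\varepsilon)\in(0,1)$ such that, with $D=\lceil d^{c_0/8}\rceil$, w.o.p. over $x_1,\dots,x_n$,*
$$
\|Q\|_{L^{2D}(w,w')}\le d^{1-c_0}. \tag{D.3}
$$

*Proof.* Let $q=2D$, and let $\pi$ be the probability mass function of one weight. We have
$$\langle\chi(w),\chi(w')\rangle=1+\sum_i\big(\mathbf 1_{w_i=w_i'}/\pi(w_i)-1\big).$$
The summands are independent and centered, have variance $2$, and are bounded by $2/p$. So this inner product has $L^q$ norm at most $Cqd/s$.

The additive projection of $\phi_w$ is its mean plus independent centered terms of size at most $C|h_i|/\sqrt s$ and variance at most $Ch_i^2/d$. Bernstein's inequality and (D.1) give $\|r_w(x)\|_{L^{2q}}\le Cq^{3/2}$. By the Marcinkiewicz–Zygmund inequality,
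$$\Big\|\sum_tr_w(x_t)r_{w'}(x_t)-nR\Big\|_{L^q}\le Cq^4\sqrt n .$$
With Lemma D.1, this gives
$$
\|Q\|_{L^q}\le Cq^4\big(d/s+d^{2\epsilon}n/s^2+\sqrt n\big)\le Cq^4d^{1-2c_0}
$$
for small enough $\epsilon$ and $c_0$. Since $q^4\le Cd^{c_0/2}$, Markov's inequality proves (D.3). ∎

### D.2 Derivatives of Low-Degree Polynomials

Fix inputs satisfying (D.3), and identify $\phi_w$ with its vector of $n$ sample values. The label matrix is
$$
Y=Y'+d^{-1/2}a\otimes\phi_w .
$$
Here $(a,w)$ are the readout column and weight row of the last neuron, and $Y'$ is independent of them. For a polynomial $F$, or a vector of polynomials, write $\|F\|_*=\|F(Y)\|_{L^2}$ and $|F|=\|F(Y')\|_{L^2}$.

Let $\zeta_i=\mathbb E_w[\chi_i(w)\phi_w]\in\mathbb R^n$. Let $\mathsf DF$ be the vector of derivatives of $F$ in all directions $e_c\otimes\zeta_i$ and $e_c\otimes e_t$, for $c\in[K]$. The derivative in direction $a\otimes\phi_w$ is then $\langle a\otimes\xi_w,\mathsf DF\rangle$.

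For a scalar function $\omega(a)$ and a vector-valued function $\psi(w)$, define
$$
\mathsf S_{\omega,\psi}F(y)=\mathbb E_{a,w}\big[\omega(a)\psi(w)F(y+d^{-1/2}a\otimes\phi_w)\big].
$$
Taylor-expand $F$ at $y$, and use Cauchy–Schwarz together with $\mathbb E\|a\|^{2t}\le2^tt!$. The term of order $t$ has $|\cdot|$-norm at most
$$
\|\omega\|_{L^2}\,(2/d)^{t/2}\Big(\mathbb E_{w,w'}\big[\langle\psi(w),\psi(w')\rangle Q^t\big]\Big)^{1/2}|\mathsf D^tF|. \tag{D.4}
$$

**Lemma D.3.** *Let $\Lambda=d^{c_0/8}$. For large $d$, every polynomial $F$ of degree at most $D$ satisfies $|\mathsf DF|\le\Lambda|F|$ and $|F|\le2\|F\|_*$.*

*Proof.* Given the noise, each Hoeffding component of $F(Y)$ involves at most $D$ of the $d$ neurons. These neurons are i.i.d., so
$$
\mathbb E\operatorname{Var}_{a,w}F(Y)\le(D/d)\|F\|_*^2. \tag{D.5}
$$

Let $t_0=\lceil10/c_0\rceil$. Choose polynomials $\omega_0,\dots,\omega_K$ of degree at most $t_0$ such that
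$$\mathbb E[\omega_0(a)u(a)]=u(0),\qquad\mathbb E[\omega_c(a)u(a)]=\partial_cu(0)\quad(c\in[K])$$
for every polynomial $u$ of degree at most $t_0$. Expansion in the Hermite basis shows that their $L^2$ norms are $K^{O(1)}=\tilde O(1)$. Also, $\mathbb E\omega_0=1$ and $\mathbb E\omega_c=0$.

We argue by induction on the degree, the case of constants being trivial. The induction hypothesis gives $|\mathsf D^tF|\le\Lambda^{t-1}|\mathsf DF|$. For $\psi\in\{1,\chi\}$, we have $\|\langle\psi(w),\psi(w')\rangle\|_{L^2}\le\sqrt{2d+1}$. By (D.3) and (D.4), the terms of order greater than $t_0$ have total norm at most
$$
\tilde O(d^{1/4})\sum_{t>t_0}(2d^{-c_0}\Lambda^2)^{t/2}|\mathsf DF|\le d^{-2}|\mathsf DF|.
$$
The choice of the $\omega$'s determines the terms of lower order. Therefore
$$
|\mathsf S_{\omega_0,1}F-F|\le d^{-2}|\mathsf DF|,\qquad
\big|\mathsf S_{\omega_c,\chi}F-d^{-1/2}(\partial_{e_c\otimes\zeta_i}F)_i\big|\le d^{-2}|\mathsf DF|. \tag{D.6}
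$$

By (D.5), $|\mathsf S_{1,1}F|=(1+o(1))\|F\|_*$. The function $\omega_0-1$ is centered. For fixed $c\in[K]$, the functions $\omega_c\chi_i$ are centered and orthogonal. So (D.5) and Bessel's inequality give
$$
|\mathsf S_{\omega_0,1}F|=(1+o(1))\|F\|_*,\qquad|\mathsf S_{\omega_c,\chi}F|\le\tilde O(\sqrt{D/d})\,\|F\|_*. \tag{D.7}
$$
The first relations in (D.6) and (D.7) yield $\|F\|_*\le2|F|+2d^{-2}|\mathsf DF|$. The second relations bound the derivatives along $e_c\otimes\zeta_i$. For the remaining derivatives, Hermite expansion in the label noise gives
$$\sum_{c,t}|\partial_{e_c\otimes e_t}F|^2\le(D/\Delta)|F|^2 .$$
Combining these bounds, we obtain
$$
|\mathsf DF|\le\tilde O(\sqrt D)\,|F|+o(1)\,|\mathsf DF|,
$$
uniformly over degrees up to $D$. Since $\tilde O(\sqrt D)=o(\Lambda)$, the first claim follows. The second then follows from the first relations in (D.6) and (D.7). ∎

### D.3 Proof of Theorem 3.1

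Fix an integer $J\ge2$, and let $\mathrm e_j$ be the $j$th elementary symmetric polynomial. With $a_k=Ae_k$ and $w_k$ the rows of $W_L$, define
$$
\psi_w(x)=\sum_{j=2}^J\gamma_j\,\mathrm e_j(w\odot\bar h(x)),\qquad f_J(x)=d^{-1/2}\sum_ka_k\psi_{w_k}(x),\qquad v_J=\sum_{j=2}^J\frac{\gamma_j^2}{j!}.
$$
By (B.4) and Bernstein's inequality, the first $J$ power sums of $w\odot\bar h$ are $\langle w,h\rangle,1,0,\dots,0$, up to errors $O_\prec(s^{-1/2})$. Newton's identities give
$$j!\,\mathrm e_j(w\odot\bar h)=He_j(\langle w,h\rangle)+O_\prec(s^{-1/2}).$$
Averaging over $A$ and using Lemma B.3, we obtain
$$
\mathbb E\|f_J\|^2\to v_J,\qquad\mathbb E\langle f,f_J\rangle\to v_J,\qquad\mathbb E\|f\|^2\to1,\qquad\|f_J\|\prec1. \tag{D.8}
$$

Let $R_J(w,w')=\mathbb E_x[\psi_w\psi_{w'}]$. By Fubini's theorem, its $L^2$ norm equals that of
$$
\mathbb E_w[\psi_w(x)\psi_w(x')]=\sum_{j=2}^J\gamma_j^2d^{-j}\,\mathrm e_j(\bar h\odot\bar h')
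$$
over independent $x,x'$. Newton's identities also give $|\mathrm e_j(u)|\le C_j(|\sum_iu_i|+\|u\|)^j$. Hence (D.1) implies $\|R_J\|_{L^2}\le C_J/d$.

Let $\hat f$ have degree at most $D$. We may assume $\mathbb E\|\hat f\|^2\le9$, since otherwise its expected risk exceeds $1$. Condition on the lower layers, the training inputs and $x$, and let $F_c$ be the $c$th coordinate of $\hat f(x)$. By exchangeability, the conditional expectation of $\langle\hat f,f_J\rangle$ is
$$
\sqrt d\sum_{c\le K}\mathbb E\big[\mathsf S_{\langle a,e_c\rangle,\,\psi(x)}F_c(Y')\big].
$$
The term of order zero vanishes because $\mathbb Ea=0$. Apply (D.4) and Lemma D.3 to the other terms, and average over $x$ by Cauchy–Schwarz. On the events (D.1) and (D.3),
$$\mathbb E_{w,w'}[R_JQ^t]\le C_Jd^{-1}d^{(1-c_0)t}\qquad(t\le D).$$
The contribution of these events to $|\mathbb E\langle\hat f,f_J\rangle|$ is therefore at most
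$$
C_JK\sum_{t\ge1}(2d^{-c_0}\Lambda^2)^{t/2}=o(1).
$$
Their complement has probability $d^{-\omega(1)}$ and contributes $o(1)$, by Hölder's inequality and (D.8). Consequently,
$$
\mathbb E\,\mathcal R(\hat f)\ge2\,\mathbb E\langle f-\hat f,f_J\rangle-\mathbb E\|f_J\|^2=v_J-o(1).
$$
The exponent $c_0$ does not depend on $J$, and $v_J\to1-\gamma_1^2$ as $J\to\infty$. ∎

### D.4 Proof of Theorem 3.2

For square-integrable $g:\mathbb R^d\to\mathbb R^K$, let $H_c(g)$ be the traceless part of $\mathbb E[g_c(x)xx^\top]$, and let $H(g)=(H_c(g))_{c\le K}$. Bessel's inequality gives $\|H(g)\|_F^2\le2\mathbb E\|g\|^2$. Also, $H_c(g\circ O)=O^\top H_c(g)O$.

By Appendix C, w.o.p. layer $0$ has $\Omega(ds^2)$ good pairs. Each contributes $\Omega(1/(ds^2))$ to $\|H(f)\|_F^2$. So $\|H(f)\|_F\ge\kappa$ for a constant $\kappa>0$.

Since $A$ is Gaussian and independent of the hidden layers, $\partial f_c/\partial h_\nu\prec d^{-1/2}$. The matrix $H_c(f)$ is the traceless part of $\mathbb E_x\nabla^2f_c$, so (B.2) gives $\|H_c(f)\|\prec d^{-1/2}$. Likewise $\mathbb E_x\|f\|^2\prec1$. Fix a teacher satisfying these bounds with a sufficiently small slack $d^\epsilon$.

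Let $O$ be Haar distributed on $SO(d)$, and draw the data from $f\circ O$. For a basis-independent learner, this leaves the distribution of the risk unchanged. Comparing with labels that are pure noise gives
$$
I(O;\text{data})\le n\,\mathbb E_x\|f\|^2/(2\Delta)\le d^{2-3\varepsilon/4}.
$$

Fix a predictor $g$. If $\mathbb E\|g-f\circ O\|^2\le\kappa^2/8$, then $\|H(g)-H(f\circ O)\|_F\le\kappa/2$. In that case $H(g)\ne0$ and
$$
U(O):=\big\langle H(g)/\|H(g)\|_F,\ H(f\circ O)\big\rangle\ge\kappa/2 .
$$
The function $U$ has mean zero because the matrices are traceless. Its Lipschitz constant in Frobenius norm is at most $2\sqrt K\max_c\|H_c(f)\|$.

A centered $\lambda$-Lipschitz function on $SO(d)$ exceeds $t$ with probability at most $e^{-cdt^2/\lambda^2}$ [Mec19, Theorem 5.17]. Thus any fixed $g$ has risk at most $\kappa^2/8$ with probability at most $\exp(-d^{2-\varepsilon/2})$. By Fano's inequality, the learner attains this risk with probability at most
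$$
\frac{d^{2-3\varepsilon/4}+\log2}{d^{2-\varepsilon/2}}=o(1).\qquad∎
$$
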